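# An uncoupled Cutting Plane algorithm for nonsmooth convex optimization over a Cartesian product

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted Mirror Descent solves a nonsmooth convex problem over a Cartesian product by updating each block from its own part of the subgradient. Known methods with this property need order $1/\varepsilon^2$ iterations in the worst case. Cutting plane methods need order $\log(1/\varepsilon)$, but they rely on a coordinator who sees the whole subgradient. We show that the coordinator can be removed. In dimension $n$, blocks that observe only their own partial subgradients reach accuracy $\varepsilon$ in $\mathrm{poly}(n)\log^2(1/\varepsilon)$ rounds. With private randomness they need $\mathrm{poly}(n)\log^{1+o(1)}(1/\varepsilon)$ rounds, which is nearly optimal in $\varepsilon$. No smoothness, error bound or communication network is assumed. The result extends to all bounded monotone variational inequalities, and an exponential lower bound shows that it fails without monotonicity. As an application, the Markov Random Fields dual is solved exactly in polynomially many rounds by multipliers that see only their own disagreements.

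**Keywords** Uncoupled Methods · Cutting Planes · Mirror Descent · Monotone Operators · Markov Random Fields

## 1 Introduction

There are two classical families of methods for nonsmooth convex optimization. Subgradient methods split over the blocks of a product domain, but converge slowly. Cutting plane methods converge geometrically at a rate that depends only on the dimension, but each step combines information from all blocks. This paper shows that one method can have both advantages, up to polynomial factors. The problem is

$$\max_{x\in\mathcal X}f(x),\qquad \mathcal X=\mathcal X_1\times\dots\times\mathcal X_N,\quad N\ge2,\tag{1}$$

under the following assumptions:

- Each $\mathcal X_i\subset\mathbb R^{n_i}$ is compact and convex with nonempty interior, and $n=\sum_i n_i$.
- The function $f$ is concave, with optimal value $f^*$. An oracle returns a subgradient $f'(x)=(f'_1(x),\dots,f'_N(x))$, the same one whenever $x$ is repeated. Remark 2 removes the last requirement.
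- We have $|\langle f_i'(x),u-v\rangle|\le V_i$ for all $x\in\mathcal X$ and $u,v\in\mathcal X_i$.

Put $V=\sum_iV_i$. For a target accuracy $0<\varepsilon\le V$, put $\ell=\log_2(4V/\varepsilon)$.

We call a method *uncoupled* if it works as follows. In every round, each block $i$ chooses $x_i\in\mathcal X_i$ and is told $f_i'(x)$. At the end it outputs its own part of the solution. It knows $i$, $\mathcal X_i$, the dimensions, $V$ and $\varepsilon$. It never sees a function value, or another block's set, point or subgradient. The cost is the number of rounds.

The weighted Mirror Descent (MD) algorithm of Luong, Parpas, Rueckert and Rustem [13] is uncoupled when its iterates are averaged. They optimize its block step-sizes and obtain an error of order $1/\sqrt K$ after $K$ rounds. We ask how fast independent block updates of any kind can be.

To our knowledge, no uncoupled method with a better rate was known for the general problem (1). Faster uncoupled methods need smoothness [4], and their linear rates depend on a condition number of the instance [19]. Cutting plane methods [14,15] need neither, but they are centralized. Their distributed versions [18], like recent decoupled methods for variational inequalities [12], use an explicit communication channel.

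We give an uncoupled algorithm that needs

$$n^{O(1)}\ell^2\ \text{ rounds (deterministic)},\qquad n^{O(1)}\ell\log^3\ell\ \text{ rounds (randomized)}.$$

For fixed $n$, order $\ell$ rounds are necessary even for randomized methods with a coordinator [3,15].

The blocks signal to one another through their moves. This idea is familiar when actions are observed [9], in two-player matrix games [6], and in bandit problems with collisions [2]. Payoff-based learning often assumes that the players are interdependent [20]. In (1), however, no influence between blocks is guaranteed. An influence may be visible only on an exponentially small set, and a block may be heard by another without ever hearing a reply. Our main step is a test on polynomially many points that either certifies optimality or reveals a new channel. It uses monotonicity and a separation of scales to make one-way influences harmless.

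Section 2 recalls the guarantee of weighted MD. Section 3 develops the algorithm, proves its optimality bound, and gives the lower bound for non-monotone problems. Section 4 treats the Markov Random Fields (MRF) dual that motivated [13].

## 2 Basic weighted Mirror Descent algorithm

We replace $-f'$ by a general field $g:\mathcal X\to\mathbb R^n$ with the same bounds $V_i$. The field is *monotone* if $\langle g(x)-g(y),x-y\rangle\ge0$ for all $x,y$. It need not be continuous.

Following [14], define the residual of a finitely supported distribution $\pi$ on $\mathcal X$ by

$$\operatorname{res}(\pi)=\max_{x\in\mathcal X}\ \mathbb E_{y\sim\pi}\langle g(y),y-x\rangle .\tag{2}$$

A point $\bar x$ is *$\varepsilon$-certified* if it is the mean of some $\pi$ with $\operatorname{res}(\pi)\le\varepsilon$.

Equip $\mathcal X_i$ with a Bregman distance, bounded by $\Omega_i$, whose generator is 1-strongly convex in some norm. Let $\mathcal L_i$ bound $g_i$ in the dual norm. Weighted MD runs Mirror Descent on block $i$ with step-size $\sqrt{2\Omega_i}/(\mathcal L_i\sqrt K)$. We recall its guarantee, in the averaged form given by the usual regret inequality, beside the centralized one.

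**Theorem 1** [1,13,14] *For every bounded field, the average of the first $K$ weighted MD iterates is $\varepsilon$-certified with*

$$\varepsilon=\frac{\sqrt2\sum_i\mathcal L_i\sqrt{\Omega_i}}{\sqrt K}.\tag{3}$$

*With a coordinator, the ellipsoid method finds an $\varepsilon$-certified point in $O(n^2\log(nV/\varepsilon))$ rounds.*

*Remark 1.* Running a cutting plane method in each block separately does not solve (1). For $f(x)=x_1+x_2-2|x_1-x_2|$ on $[-1,1]^2$, every point of the diagonal is optimal for each block on its own.

## 3 Uncoupled Cutting Plane algorithm

Blocks that can hear one another will form a coalition and run a common cutting plane method. Coalitions take turns. Earlier coalitions work at much smaller scales than later ones, so their remaining movements do not disturb the later ones.

### 3.1 Scales, regularized field and stable points

Norms are Euclidean from now on, and $\mathbb B$ is the unit ball of the relevant space. By John's theorem, each block can privately choose affine coordinates in which $\mathbb B\subseteq\mathcal X_i\subseteq n_i\mathbb B$. It transforms $g_i$ by the adjoint map and divides it by $V$. Monotonicity is preserved, the target residual becomes $\varepsilon/V$, and

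$$\|x\|\le n,\qquad\|g(x)\|\le\tfrac12\qquad(x\in\mathcal X).$$

Let $c_0\ge3$ be a sufficiently large absolute integer. Set

$$\begin{gathered}H=2n,\qquad D=n+1,\qquad q=\lceil\ell\rceil+c_0n^2,\qquad\eta=2^{-q},\\ \rho_r=\eta^{\,2+(2n+2)(N^2-r)}\quad(0\le r\le N^2),\qquad \zeta=\eta^4\rho_1^2,\qquad B=\log_2(1/\zeta).\end{gathered}\tag{4}$$

Then $50n^3\eta\le\varepsilon/V$ and $B=O(n^3q)\le n^{O(1)}\ell$.

Put $\mathcal Y_i=(1-\eta)\mathcal X_i$, so that $\mathcal Y_i+\eta\mathbb B\subseteq\mathcal X_i$. Let $p_i$ be the subgradient of $\operatorname{dist}(\cdot,\mathcal Y_i)$ that vanishes on $\mathcal Y_i$. Outside $\mathcal Y_i$ it is the unit vector pointing away from the nearest point of $\mathcal Y_i$. Define

$$h_i(x)=g_i(x)+\eta x_i+p_i(x_i).\tag{5}$$

The field $h$ is $\eta$-strongly monotone, and $\|h\|\le H$ on $\mathcal X$.

Block $i$ rounds each coordinate of $h_i(x)$ to the nearest multiple of $\zeta/n$. We call the result its *reading* $\hat h_i(x)$. Readings are fixed functions of $x$, and $\|\hat h-h\|\le\zeta$. The algorithm uses only readings. A subscript $C$ denotes restriction to a set $C$ of blocks.

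**Lemma 1** *Fix the blocks outside $C$ at $b$, and let $\phi(u)=h_C(u,b)$. There is $z^*\in\mathcal Y_C$ such that*

$$\langle\phi(u),u-z^*\rangle\ge\eta\|u-z^*\|^2\qquad(u\in\mathcal X_C).\tag{6}$$

*Proof* A monotone map on a compact convex set has a weak solution [7]. That is, some $z^*\in\mathcal X_C$ satisfies $\langle\phi(u),u-z^*\rangle\ge0$ for all $u\in\mathcal X_C$. Apply this at $u_s=z^*+s(u-z^*)$ for $0<s<1$. Strong monotonicity between $u$ and $u_s$ gives $\langle\phi(u),u-z^*\rangle\ge\eta(1-s)\|u-z^*\|^2$. Letting $s\to0$ proves (6).

Suppose $z_i^*\notin\mathcal Y_i$. Obtain $u$ from $z^*$ by moving block $i$ halfway to its projection on $\mathcal Y_i$. Since $\|g_i+\eta u_i\|\le3/4$, we get $\langle\phi(u),u-z^*\rangle\le-\frac14\|u-z^*\|<0$, a contradiction. □

The next lemma finds a point near which $h_C$ is almost constant, even when blocks outside $C$ move. Its randomized part is a monotone analogue of an observation about convex functions in [11].

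**Lemma 2** *Let $x\in\mathcal X$ and $x_C+s\mathbb B\subseteq\mathcal X_C$, with the other blocks held fixed. In at most $n(q+2)$ rounds and without messages, the blocks of $C$ can move to a point $x'$ with $\|x'-x\|\le s$ such that*

$$\|h_C(y)-h_C(x')\|\le8H\eta\sqrt n\qquad\text{for all }y\in\mathcal X\text{ with }\|y-x'\|\le\eta^{2n}s.\tag{7}$$

*A private random move achieves the same in no rounds, with probability at least $1-n\eta$.*

*Proof* Let $j$ be a coordinate with $v\pm\sigma e_j\in\mathcal X$, and let $y\in\mathcal X$ satisfy $\|y-v\|\le\eta\sigma$. Monotonicity between $y$ and $v\pm\sigma e_j$ gives

$$h_j(v-\sigma e_j)-2H\eta\le h_j(y)\le h_j(v+\sigma e_j)+2H\eta .$$

Therefore $h_j$ varies by at most $8H\eta$ on $\mathcal X\cap(v+\eta\sigma\mathbb B)$, provided that

$$h_j(v+\sigma e_j)-h_j(v-\sigma e_j)\le4H\eta.\tag{8}$$

Start from the ball $x+s\mathbb B\subset\mathbb R^n$ and treat the coordinates of $C$ in order. Suppose the current ball has radius $s'$. The owner of coordinate $j$ takes the diameter in direction $e_j$ and halves it $q$ times. Each time it keeps a half on which the increment of $\hat h_j$ is smallest.

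The final segment has half-length $\sigma=\eta s'$. The increment of $h_j$ on it is at most $\eta(2H+2\zeta)+2\zeta$, so its midpoint $v$ satisfies (8). Continue with the ball $v+\eta^2s'\mathbb B$, which lies in the previous one. The last ball has radius at least $\eta^{2n}s$, and its centre satisfies (7).

For the random move, put $\sigma=\eta^3s$. Add $2\sigma k_j$ to each coordinate $j$ of $C$, where the $k_j$ are independent and uniform on $\{0,\dots,\eta^{-2}-1\}$. All points involved in (8) are within $2\sqrt n\eta s\le s$ of $x$. Given the other coordinates, the increments in (8) for the different values of $k_j$ are nonnegative and sum to at most $2H$. So (8) fails with probability at most $\eta/2$. A union bound and $\eta\sigma\ge\eta^{2n}s$ finish the proof. □

### 3.2 Links and coalitions

The algorithm keeps a list of *stored pairs*. A stored pair $(x,x')$ consists of two points that have been played. It carries a commonly known label $j$, and the two points agree outside block $j$. Each block remembers its own components and readings at both points.

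Draw an arc $j\to i$ if some pair labelled $j$ has $\hat h_i(x)\ne\hat h_i(x')$. Let $A_i$ be the set of blocks with a directed path to $i$, including $i$ itself. A *coalition* is a strongly connected component $C$. Its *rank* is

$$r(C)=N(|A_i|-1)+\min C\in\{1,\dots,N^2\}\qquad(i\in C).$$

Different coalitions have different ranks. If $j\in A_i\setminus C$, then $A_j\subsetneq A_i$. Hence

$$A_i\text{ contains no block of higher rank than }i.\tag{9}$$

**Lemma 3** *With $P$ stored pairs, there is an uncoupled procedure of $N^2P$ rounds, called an exchange, in which every block chooses a bit and every block $i$ learns the bits of all blocks in $A_i$. After $O(N)$ exchanges, every block knows its coalition and its rank.*

*Proof* A *pass* spends one round on each stored pair $(x,x')$. The block named by the label plays its component of $x'$ to send 1, and its component of $x$ to send 0. All other blocks play their components of $x$. Another block $i$ reads something different from $\hat h_i(x)$ exactly when 1 was sent and the pair witnesses an arc into $i$.

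For each source $j$, run $N$ passes. The source sends its bit. Every other block sends 1 if it noticed a difference in an earlier one of these passes, and 0 otherwise. Then $i\neq j$ notices a difference exactly when the bit is 1 and $j\in A_i$.

An exchange in which all bits are 1 therefore reveals $A_i$ to $i$. Next each block transmits $|A_i|$. The coalition of $i$ is $\{j\in A_i:|A_j|=|A_i|\}$. □

Members of a coalition can thus *publish* data to one another. Anything computed from published data by a fixed rule is known to all members. Shared random choices are made and published by the member of least index.

### 3.3 Local certificates and their coupling

The next lemma is an ellipsoid method with certificates [14], arranged to use few bits. Its randomized version uses fingerprint comparisons as in Nisan [16] and the reweighting scheme of Clarkson [5].

**Lemma 4** *Let a coalition have total dimension $d$. Suppose it can evaluate any commonly known $w\in\mathbb B\subset\mathbb R^d$, obtaining a vector $a\in(\zeta/n)\mathbb Z^d$ with $\|a\|\le2H$, of which each member learns its own part. After $O(n^2B)$ evaluations, the members can agree on $D$ of them, with repetitions allowed, and on a probability vector $\alpha$ such that*

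$$\max_{x\in\mathbb B}\sum_{k=1}^D\alpha_k\langle a^k,w^k-x\rangle\le2\zeta.\tag{10}$$

*This takes $n^{O(1)}B^2$ exchanges deterministically. It takes $n^{O(1)}B\log^3B$ exchanges if failure probability $2^{-c_0n^2}$ is allowed.*

*Proof* In the randomized version, each random operation below is given failure probability $\delta$. There are $(nB)^{O(1)}$ such operations, so $\log(1/\delta)=O(n^2+\log B)$ suffices.

*Step 1: sign tests.* Suppose the members hold integers $s_i$ with $|s_i|\le2^{B'}$, where $B'=n^{O(1)}B$, and want the sign of $\sum_is_i$. Publishing the integers takes $n^{O(1)}B$ exchanges.

For a randomized test, put $Z_k=\sum_i\lfloor s_i/2^k\rfloor$. The members publish their summands modulo a random prime. This tells them whether $|Z_k|\le3N$ and, if so, the value of $Z_k$. An error requires the prime to divide a nonzero $Z_k-c$ with $|c|\le3N$. Only $n^{O(1)}B$ primes do so, so primes with $O(\log(nB/\delta))$ bits suffice.

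If $|Z_0|\le N$, the sum is known. Otherwise, since $|Z_{B'}|\le N$, bisection finds $k$ with $|Z_{k+1}|\le N<|Z_k|$. As $0\le Z_k-2Z_{k+1}\le N$, the value of $Z_k$ is known. As $Z_k\le2^{-k}\sum_is_i<Z_k+N$, it has the required sign. The test takes $n^{O(1)}\log^2B$ exchanges.

*Step 2: ellipsoids.* For the $k$th evaluation put

$$S_k(\gamma)=\{x\in\mathbb B:\langle a^k,w^k-x\rangle>\gamma\}.$$

Starting from $\mathbb B$, maintain a commonly known ellipsoid $w+Q\mathbb B$ that contains $\bigcap_kS_k(\zeta/2)$. At each step we find a unit vector $e$ such that every point $w+Qv$ of this intersection has $\langle e,v\rangle\le1/(2d)$.

If $w\notin\mathbb B$, take $e$ in the direction of $Q^\top w$. Otherwise evaluate $w$. The vector $Q^\top a$ is a sum of contributions, one known to each member. Round their coordinates to multiples of $\zeta/n^2$, and call the sum $c$. Then $\|c-Q^\top a\|\le\zeta/2$, so every point $w+Qv$ of the new intersection has $\langle c,v\rangle<0$.

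If $c=0$, the intersection is empty and we stop. Otherwise $O(d\log 2d)$ sign tests find the signs of the $c_j$, an index of the largest $|c_j|$, and all ratios $|c_j|/\|c\|_\infty$ to within $1/(4d^2)$. These give a unit vector $e$ within $1/(2d)$ of $c/\|c\|$, as required.

The set $\{v\in\mathbb B:\langle e,v\rangle\le1/(2d)\}$ lies in an explicit ellipsoid with semi-axes at most 2 and volume at most $\exp(-1/(20d))\operatorname{vol}\mathbb B$. This is the shallow-cut update [8, Section 3.3]. Put $\tau=\zeta/(8H)$. After $m=O(n^2B)$ updates, the volume is below $\tau^d\operatorname{vol}\mathbb B$. Throughout, $\|Q\|\le2^m$, so the integers in the sign tests have the stated size.

If some $x$ lay in $\bigcap_kS_k(\zeta)$, the ball $(1-\tau)x+\tau\mathbb B$ would lie in $\bigcap_kS_k(\zeta/2)$. Hence $\bigcap_kS_k(\zeta)=\emptyset$. By Helly's theorem, this already holds for a set $J$ of at most $D$ indices.

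*Step 3: selection.* It suffices to publish some vectors $a^k$ whose sets $S_k(2\zeta)$ have empty intersection. Helly's theorem then selects at most $D$ of them, and the minimax theorem gives (10). The deterministic version publishes all the vectors.

The randomized version gives every evaluation weight 1 and repeats the following. It samples $\lceil3D(D\ln(m+1)+\ln(1/\delta))\rceil$ indices in proportion to their weights and publishes the corresponding vectors. If their sets $S_k(2\zeta)$ have empty intersection, it stops.

Otherwise it picks a common point $x$. For each $k$, one sign test compares $\langle a^k,w^k-x\rangle$ with $3\zeta/2$, using contributions rounded with total error at most $\zeta/4$. This gives a set $W$ with

$$\{k:x\notin S_k(\zeta)\}\subseteq W\subseteq\{k:x\notin S_k(2\zeta)\}.$$

The weights in $W$ are doubled.

By Sauer's lemma for halfspaces, the set on the right takes at most $(m+1)^D$ values as $x$ varies. The sample misses it. A union bound shows that, except with probability $\delta$, it carries at most a fraction $1/(3D)$ of the weight. On the other hand, $W$ meets $J$. After $t$ doublings we thus have $2^{t/D}\le m\exp(t/(3D))$, which gives $t\le3D\ln m$.

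In total, the randomized version makes $n^{O(1)}B\log B$ sign tests and publishes $n^{O(1)}\log^2B$ vectors. The deterministic version makes $n^{O(1)}B$ sign tests and publishes at most $m$ vectors. Each vector has $O(nB)$ bits, and the stated bounds follow. □

We apply Lemma 4 twice. The first call locates the coalition's solution. The second builds a certificate from stable points at a prescribed distance from it.

**Lemma 5** *Let $C$ be a coalition of rank $r$. Suppose the other blocks play a fixed $b$ in all rounds outside exchanges. Then $C$ can find points $z_C,u_C^1,\dots,u_C^D\in\mathcal X_C$ and a commonly known probability vector $\alpha^C$ such that*

1. $\|u_C^k-z_C\|\le2\rho_r$ *for all $k$;*
2. $\big\|\sum_k\alpha_k^Ch_C(u_C^k,b)\big\|\le3H\eta$;
3. $\|h_C(y)-h_C(u_C^k,b)\|\le8H\eta\sqrt n$ *whenever $y\in\mathcal X$ and $\|y-(u_C^k,b)\|\le\eta^{2n+1}\rho_r$.*

*Each member knows its own components of these points. The number of ordinary rounds and exchanges is $n^{O(1)}B^2$. With randomization it is $n^{O(1)}B\log^3B$, and the failure probability is at most $2^{1-c_0n^2}+O(n^3B\eta)$.*

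*Proof* Let $\phi$ and $z^*$ be as in Lemma 1, and write $\rho=\rho_r$.

In the first call, evaluate $w$ as follows. Put $u=nw$, and let each member publish whether $u_i\in\mathcal X_i$. If $u\in\mathcal X_C$, play it and let $\tilde a=\phi(u)$. Otherwise let $\tilde a=p_C(u)$. The vector $a$ is $\tilde a$ rounded as for readings.

In the first case, $\langle\tilde a,u-z^*\rangle\ge\eta\|u-z^*\|^2$ by (6). In the second case,

$$\langle\tilde a,u-z^*\rangle\ge\sum_{i\in C}\operatorname{dist}(u_i,\mathcal Y_i)\ge\eta .$$

Taking $x=z^*/n$ in (10) gives $\sum_k\alpha_k\langle\tilde a^k,u^k-z^*\rangle\le4n\zeta$. All terms are nonnegative. So an index of largest weight satisfies

$$\langle\tilde a^k,u^k-z^*\rangle\le4nD\zeta<\eta^3\rho^2 .$$

Its point is therefore feasible and within $\eta\rho$ of $z^*$. Call it $z_C$.

In the second call, evaluate $w$ by applying Lemma 2 at $(z_C+\rho w,b)$ with $s=\eta\rho$. Play the resulting point $(u,b)$, and let $a$ be the reading. All moves of $C$ are within $2\rho\le\eta$ of $z^*\in\mathcal Y_C$, so they are feasible. Let $u_C^k$ and $\alpha^C$ be the selected points and weights. Properties 1 and 3 follow from Lemma 2.

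Since $\|u_C^k-z^*-\rho w^k\|\le2\eta\rho$, inequality (6) gives $\langle\phi(u_C^k),w^k\rangle\ge-2H\eta$. The left side of (10) equals $\sum_k\alpha^C_k\langle a^k,w^k\rangle+\|\sum_k\alpha^C_ka^k\|$. Accounting for rounding, we obtain

$$\Big\|\sum_k\alpha_k^C\phi(u_C^k)\Big\|\le2H\eta+4\zeta\le3H\eta .$$

The costs and the failure probability follow from Lemmas 2 and 4. □

The local certificates must now be combined. Their product has exponentially many points, and a coalition need not know the weights of the others. The next lemma gives a small joint support that requires no coordination.

Put $M=ND$. Each coalition chooses a sequence $k_C(1),\dots,k_C(M)$ in which index $k$ occurs $m_k^C\le\alpha_k^CMN/(N-1)$ times. This is possible because the integer parts of these bounds sum to more than $MN/(N-1)-D\ge M$. Write $[M]=\{1,\dots,M\}$. For $(a,j,k)\in[M]\times[N]\times[D]$, define the *test point* $y^{a,j,k}$ by

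$$y_C^{a,j,k}=\begin{cases}u_C^k&\text{if }j=\min C,\\ u_C^{k_C(a)}&\text{otherwise.}\end{cases}\tag{11}$$

**Lemma 6** *There is a distribution $\pi$ on the test points under which every coalition $C$ uses index $k$ with probability exactly $\alpha_k^C$.*

*Proof* The numbers $\nu_k^C=N\alpha_k^C-(N-1)m_k^C/M$ are nonnegative and sum to 1. Draw $a$ and $j$ independently and uniformly. If $j=\min C$ for some coalition $C$, draw $k$ from $\nu^C$. Otherwise put $k=1$. Coalition $C$ then uses index $k$ with probability $\nu_k^C/N+(1-1/N)m_k^C/M=\alpha_k^C$. □

### 3.4 Optimality bound of the uncoupled algorithm

A *turn* consists of a fixed number of steps, equal to the worst-case bound of Lemma 5. Each step is one ordinary round followed by one exchange. All blocks take part in every exchange, and unused steps are filled with dummy moves. The schedule therefore does not depend on $g$, and every block can follow it.

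**Algorithm 1: Uncoupled Cutting Plane**

Start with no stored pairs. Repeat the following *phase* $N^2$ times.

1. Determine the coalitions and their ranks by Lemma 3.
2. For $r=1,\dots,N^2$, run one turn in which the coalition of rank $r$, if there is one, applies Lemma 5. In ordinary rounds, coalitions of lower rank play their points $z_C$, and coalitions of higher rank play 0.
3. For each $(a,j,k)$, do the following.
   - Play the test point $y^{a,j,k}$.
   - For $r=N^2,\dots,1$ and, within each $r$, for $i=1,\dots,N$: set block $i$ to 0 if its rank is $r$, and play the current point. Store the previous and current points as a pair labelled $i$.

Output $\bar x_C=\sum_k\alpha_k^Cu_C^k$, using the data of the last phase.

In the randomized version, each block reuses the same private random tape in every phase. If a failure leaves a move undefined or infeasible, the block plays 0.

**Theorem 2** *For every monotone field, the deterministic version of Algorithm 1 is uncoupled and outputs an $\varepsilon$-certified point after $n^{O(1)}\ell^2$ rounds. The randomized version does so with probability at least $0.99$ after $n^{O(1)}\ell\log^3\ell$ rounds.*

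*Proof* At most $N^2\cdot MND\cdot N^3=O(n^9)$ pairs are stored. An exchange thus takes $n^{O(1)}$ rounds, independently of $\varepsilon$. The round bounds follow from Lemma 5 and $B\le n^{O(1)}\ell$.

Exchanges are error-free. So the points and weights found in a phase depend only on $g$, the random tapes, and the sets $(A_i)$ at the start of the phase. There are at most $2^{N^2}$ possible families $(A_i)$. The probability that a phase would fail for at least one of them is at most

$$2^{N^2}N\big(2^{1-c_0n^2}+O(n^6q\,2^{-q})\big).$$

This is below $0.01$ for large $c_0$. Assume from now on that no failure occurs.

Call a phase *quiet* if it leaves all sets $A_i$ unchanged. The sum $\sum_i|A_i|$ starts at $N$, never exceeds $N^2$, and increases in every phase that is not quiet. So some phase is quiet. The next phase then finds the same points and stores the same pairs, so it is quiet too. By induction, the last phase is quiet. We analyse that phase.

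Fix a coalition $C$ of rank $r$, and let $b$ be what the other blocks played during its turn. Let $y$ be a test point with $y_C=u_C^k$. Let $y'$ be $y$ with all blocks of rank above $r$ set to 0.

Step 3 passes from $y$ to $y'$ by changing one block of higher rank at a time. By (9), none of these blocks lies in $A_i$ for $i\in C$. If one of the changes altered the reading of $i$, the set $A_i$ would grow. Since the phase is quiet, $\hat h_C(y)=\hat h_C(y')$.

The points $y'$ and $(u_C^k,b)$ differ only in coalitions of lower rank. By property 1 of Lemma 5 and (4), their distance is at most

$$2\sqrt N\rho_{r-1}=2\sqrt N\eta^{2n+2}\rho_r\le\eta^{2n+1}\rho_r .$$

Property 3 therefore gives

$$\|h_C(y)-h_C(u_C^k,b)\|\le2\zeta+8H\eta\sqrt n .$$

Average over the distribution $\pi$ of Lemma 6 and use property 2. This yields $\|\mathbb E_\pi h_C\|\le12H\eta\sqrt n$ for every $C$, and hence

$$\|\mathbb E_\pi h\|\le24n^2\eta.\tag{12}$$

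Every test point is within $2\sqrt N\eta^2\le\eta$ of $z=(z_C)_C$. Take $x\in\mathcal X$ and put $x'=(1-\eta)x$. Since $x_i'\in\mathcal Y_i$, we have $\langle p_i(y_i),y_i-x_i'\rangle\ge0$. By (5) and (12),

$$\begin{aligned}\mathbb E_\pi\langle g(y),y-x\rangle&\le\mathbb E_\pi\langle h(y),y-z\rangle+\langle\mathbb E_\pi h,z-x'\rangle+2n^2\eta+\tfrac12n\eta\\&\le\big(2n+48n^3+2n^2+\tfrac12n\big)\eta\le50n^3\eta\le\varepsilon/V .\end{aligned}$$

The mean of $\pi$ is $\bar x$ by Lemma 6. Undoing the normalization proves the theorem. □

**Corollary 1** *Under the guarantees of Theorem 2, the output satisfies $\langle g(x),\bar x-x\rangle\le\varepsilon$ for all $x\in\mathcal X$. For problem (1), it satisfies $f^*-f(\bar x)\le\varepsilon$.*

*Proof* Average the inequalities $\langle g(x),y-x\rangle\le\langle g(y),y-x\rangle$ and $f(x)-f(y)\le\langle-f'(y),y-x\rangle$ over $y\sim\pi$. For the second claim, also use concavity. □

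For fixed $n$ and a budget of $K$ rounds, the error is thus $V\exp(-\Omega(\sqrt K))$ deterministically and $V\exp(-\Omega(K/\log^3K))$ with randomization. The bound (3) decays only as $K^{-1/2}$.

*Remark 2.* With private randomness, the oracle in (1) may return a different subgradient at each call, subject to the bounds $V_i$. Each block draws $\omega_i$ uniformly from $\mathcal X_i$ once. It runs Algorithm 1 for accuracy $\varepsilon/2$, but plays and outputs $(1-\gamma)x_i+\gamma\omega_i$ in place of $x_i$, where $\gamma=\varepsilon/(2V)$.

All decisions depend on rounded readings and discrete random choices. So the points that the algorithm can request lie in a countable set that does not depend on $\omega$. Almost surely, $f$ is differentiable at all the shifted points. The run then coincides with a run on the fixed monotone field $x\mapsto-f'((1-\gamma)x+\gamma\omega)$. Shifting the certificate increases its residual by at most $\gamma V=\varepsilon/2$.

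### 3.5 A lower bound without monotonicity

Both parts of Theorem 1 hold for arbitrary bounded fields. Theorem 2 does not, even if every $g_i$ is monotone in its own block.

**Theorem 3** *Let $\mathcal X_i=[-1,1]$ and $\varepsilon<2^{-N}$. Consider fields with $V\le2N+2$ in which each $g_i$ is nondecreasing in $x_i$. An uncoupled method that finds an $\varepsilon$-certified point with probability at least $2/3$ for every such field needs at least $2^N/6$ rounds. This holds even with shared randomness.*

For $\varepsilon=2^{-N-1}$, a coordinator needs only $O(N^3)$ rounds by Theorem 1.

*Proof* Put $\operatorname{sgn}0=1$. For $s\in\{\pm1\}^N$, let $I_i(x)$ be the indicator that $\operatorname{sgn}x_j=s_j$ for all $j<i$. Define

$$g_i(x)=I_i(x)\operatorname{sgn}x_i\quad(i<N),\qquad g_N(x)=x_N-s_NI_N(x).$$

We first show that an $\varepsilon$-certified point has $s_N\bar x_N>0$. Let $\pi$ certify it, and put $P_i=\mathbb E_\pi I_i$. Then $\operatorname{res}(\pi)=\sum_iR_i$, where $R_i=\mathbb E[g_i(y)y_i]+|\mathbb Eg_i(y)|$. We have

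$$R_i\ge|2P_{i+1}-P_i|\quad(i<N),\qquad R_N\ge\mathbb E[y_N^2-s_NI_Ny_N]\ge-P_N/4 .$$

Since $P_1=1$, it follows that

$$P_N\ge2^{1-N}-\tfrac12\sum_{i<N}R_i\ge2^{1-N}-\tfrac12\varepsilon-\tfrac18P_N .$$

Hence $\frac34P_N>\varepsilon$. On the other hand,

$$\varepsilon\ge R_N\ge\mathbb E[g_N(y)(y_N-s_N)]=\mathbb E[y_N^2+I_N(1-s_Ny_N)]-s_N\bar x_N\ge\tfrac34P_N-s_N\bar x_N .$$

This proves $s_N\bar x_N>0$.

Now fix the random choices of the method and draw $s$ uniformly. By induction on $i$, all moves of a block $i<N$ depend only on $s_1,\dots,s_{i-1}$. In any given round, $I_N=1$ therefore has probability $2^{1-N}$. If this happens in none of the $K$ rounds, the output of block $N$ is independent of $s_N$. The success probability is at most $\frac12+K2^{-N}$, which gives the bound. □

## 4 Uncoupled Cutting Plane algorithm for MRF optimization

### 4.1 Dual decomposition

Let $i=1,\dots,N$ index the label indicators of the nodes and edges of an MRF. Let the costs be $\theta\in\mathbb Z^N$, and let $\Theta\ge\max\{2,\|\theta\|_1\}$ be a known integer. Dual decomposition [10,13] uses $T\ge2$ tractable sub-problems. Their feasible sets $\Xi^1,\dots,\Xi^T\subseteq[0,1]^N$ are 0/1 polytopes with a common point. A coordinate that a sub-problem does not use is left free in $[0,1]$. The dual of the relaxation $\min\{\langle\theta,\xi\rangle:\xi\in\bigcap_t\Xi^t\}$ is

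$$\max_\lambda\ f(\lambda)=\sum_{t=1}^T\min_{\xi^t\in\Xi^t}\langle\theta/T+\lambda^t,\xi^t\rangle\qquad\text{subject to }\sum_t\lambda_i^t=0\text{ for all }i.\tag{13}$$

Eliminating $\lambda^T$ leaves $N$ blocks and $n=N(T-1)$ variables. In one round, each sub-problem returns an optimal vertex $\bar\xi^t$, with ties broken by a fixed rule. Block $i$ sees only its *disagreement vector* $(\bar\xi_i^t-\bar\xi_i^T)_{t<T}$, which is its partial subgradient.

### 4.2 Exact solution from local disagreements

The domain of (13) is unbounded, and the step-sizes in [13] use a heuristic estimate of the distance to a solution, based on the global duality gap. The cost of Algorithm 1 is polylogarithmic in this distance, so a crude rigorous bound is enough. We combine it with standard perturbation and rounding [8].

**Corollary 2** *A deterministic uncoupled method, in which each block sees only its own disagreement vectors, finds an exact maximizer of (13) in $n^{O(1)}\log^2\Theta$ rounds.*

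*Proof* The function $f$ is bounded above. It is a minimum of finitely many affine functions with slopes in $\{-1,0,1\}^n$. Their constant terms lie in $T^{-1}\mathbb Z$ and have absolute value at most $\Theta$.

By Cramer's rule, some maximizer lies in $\mathcal X=[-R,R]^n$, where $R=(n+1)!\,\Theta$. Likewise, the vertices of $\{(\tau,\lambda):\lambda\in\mathcal X,\ \tau\le f(\lambda)\}$ have denominators at most $\Delta=T(n+1)!$. Two different values of a vertex coordinate thus differ by at least $\Delta^{-2}$.

Put $\delta=1/(8R\Delta^2)$, number the scalar variables from 1 to $n$, and define

$$f_\delta(\lambda)=f(\lambda)+\sum_{j=1}^n\delta^j\lambda_j .$$

Each block can compute its partial subgradient of $f_\delta$. Let $(\tau^*,\lambda^*)$ be the lexicographically largest vertex. Then $\lambda^*$ maximizes $f$. Suppose another vertex first differs from it at position $j$, counting $\tau$ as position 0. Its value under $f_\delta$ is smaller by at least

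$$\delta^j(\Delta^{-2}-4R\delta)\ge\delta^n/(2\Delta^2).$$

Apply Corollary 1 to $f_\delta$ with $V=4nR$ and $\varepsilon=\delta^n/(10R\Delta^4)$, and call the output $\bar\lambda$. Write $(f(\bar\lambda),\bar\lambda)$ as a convex combination of vertices. The vertices other than $(\tau^*,\lambda^*)$ have total weight at most $2\varepsilon\Delta^2\delta^{-n}$. Hence

$$\|\bar\lambda-\lambda^*\|_\infty\le4R\varepsilon\Delta^2\delta^{-n}<1/(2\Delta^2).$$

Each block recovers its part of $\lambda^*$ by rounding every coordinate to the nearest fraction with denominator at most $\Delta$. Finally, $\ell=O(n^2\log n+n\log\Theta)$, which gives the round bound. □

One may read the multipliers as prices and the disagreements as excess demands. Polynomial price adjustment was known for an auctioneer who sees the whole demand vector [17]. In Corollary 2, each market sees only its own.

## 5 Conclusion

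Independent block updates can solve nonsmooth convex problems, and bounded monotone variational inequalities, in a number of rounds polynomial in the dimension and in $\log(1/\varepsilon)$. With private randomness, the dependence on accuracy is optimal up to powers of $\log\log(1/\varepsilon)$. Without monotonicity, removing the coordinator can cost an exponential factor.

These results concern oracle complexity. The exponent of $n$ is large, the blocks need a common clock and precise readings, and we do not claim that Algorithm 1 competes with weighted MD in practice. The best exponent of $n$ remains open, as does the question whether a deterministic uncoupled method can achieve $n^{O(1)}\ell$ rounds.

## References

1. Beck, A., Teboulle, M.: Mirror descent and nonlinear projected subgradient methods for convex optimization. Operations Research Letters **31** (2003)
2. Boursier, E., Perchet, V.: SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In: Advances in Neural Information Processing Systems (2019)
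3. Braun, G., Guzmán, C., Pokutta, S.: Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Transactions on Information Theory **63** (2017)
4. Cai, Y., Zheng, W.: Doubly optimal no-regret learning in monotone games. In: International Conference on Machine Learning (2023)
5. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. Journal of the ACM **42** (1995)
6. Daskalakis, C., Deckelbaum, A., Kim, A.: Near-optimal no-regret algorithms for zero-sum games. Games and Economic Behavior **92** (2015)
7. Debrunner, H., Flor, P.: Ein Erweiterungssatz für monotone Mengen. Archiv der Mathematik **15** (1964)
8. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
9. Hart, S., Mansour, Y.: How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. Games and Economic Behavior **69** (2010)
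10. Komodakis, N., Paragios, N., Tziritas, G.: MRF energy minimization and beyond via dual decomposition. IEEE Transactions on Pattern Analysis and Machine Intelligence **33** (2011)
11. Lee, Y.T., Sidford, A., Vempala, S.S.: Efficient convex optimization with membership oracles. In: Conference on Learning Theory (2018)
12. Luo, R., Rodomanov, A., Stich, S.U.: Efficient gradient methods for distributed saddle problems. arXiv:2605.18604 (2026)
13. Luong, D.V.N., Parpas, P., Rueckert, D., Rustem, B.: A weighted Mirror Descent algorithm for nonsmooth convex optimization problem. Journal of Optimization Theory and Applications **170** (2016)
14. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Mathematics of Operations Research **35** (2010)
15. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
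16. Nisan, N.: The communication complexity of threshold gates. In: Combinatorics, Paul Erdős is Eighty, vol. 1 (1993)
17. Paes Leme, R., Wong, S.C.: Computing Walrasian equilibria: fast algorithms and structural properties. Mathematical Programming **179** (2020)
18. Tsitsiklis, J.N., Luo, Z.Q.: Communication complexity of convex optimization. Journal of Complexity **3** (1987)
19. Wei, C.Y., Lee, C.W., Zhang, M., Luo, H.: Linear last-iterate convergence in constrained saddle-point optimization. In: International Conference on Learning Representations (2021)
20. Young, H.P.: Learning by trial and error. Games and Economic Behavior **65** (2009)
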